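# A Short Proof of the Minimax-Regret Certificate under Tail-Risk Ambiguity

Claude

*Autonomous unpublished manuscript*

## Highlights

- Prove Fan's Expected Shortfall regret certificate from first principles, with its radius and confidence level unchanged.
- Replace the Dvoretzky–Kiefer–Wolfowitz–Massart inequality by Jensen's inequality and a binomial moment bound.
- Obtain the approximation theorem and both regret certificates from one two-sided inequality.
- Lower the a priori bound from $2\Gamma_T+\xi$ to $\Gamma_T+\xi$.

## Abstract

Fan (2026a) bounds, with high probability, the true Expected Shortfall regret of a portfolio rule that blends a validated mix of risk engines with worst-case admissible regret. That proof rests on the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We give a short, self-contained proof that needs no uniform bound on the empirical distribution function. The estimation error of Expected Shortfall is controlled by an average of binomial deviations, and Jensen's inequality bounds this average with exactly the required constant. Comparing every admissible mix at one true optimizer then yields all the regret bounds together. The conclusion is also stronger: a $\xi$-optimal portfolio has true regret at most $\Gamma_T+\xi$, where $\Gamma_T$ is the original error budget. Neither coefficient in this bound can be reduced.

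*Keywords:* Expected Shortfall, minimax regret, holdout validation, Jensen's inequality, finite-sample guarantee

## 1. Introduction

A manager who chooses a portfolio with several imperfect tail-risk engines wants to know how much more Expected Shortfall (ES) it carries than the best feasible portfolio. Fan (2026a) answers this question for a two-sample rule. Engine mixes are tested on a finite list of audit portfolios, and the surviving mixes define a hybrid objective $H_\lambda$ with minimum $\widehat V_\lambda$. The main result (Theorems 3.2 and 3.3 and Corollary 3.4 there) states that, with probability at least $1-\beta$, whenever some mix survives, true regret $r_0$ satisfies

$$
|H_\lambda(x)-r_0(x)|\le\Gamma_T,\qquad
r_0(\hat x)\le \widehat V_\lambda+\Gamma_T+\xi,\qquad
r_0(\hat x)\le 2\Gamma_T+\xi
\tag{1.1}
$$

for every feasible $x$ and every $\xi$-optimal $\hat x$. The budget $\Gamma_T$ is the sum of a model tolerance, a validation error and a coverage error. The proof has a statistical part and a deterministic part, and we simplify both.

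*Sampling error.* The one deep input to (1.1) is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the sharp form of Massart (1990). It controls the *largest* error of the empirical distribution function over all thresholds. ES requires only the *average* error. By Jensen's inequality, an average inherits any exponential moment bound shared by its terms, so it is enough to study one threshold at a time.

*Transfer to the hybrid rule.* The original argument bounds $|r_q-r_0|$ for each admissible mix $q$, extends the bound to $H_\lambda$, and applies it at two portfolios, paying $\Gamma_T$ at each. We keep the comparison with a true optimizer inside the inequality while taking the supremum over mixes. The budget is then paid once.

### 1.1. Contributions

1. *An elementary validation radius.* Lemma 3.1 obtains Fan's exact radius from the moment generating function of a Bernoulli variable. It covers every bounded law, including laws with atoms.
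2. *One inequality for all certificates.* Theorem 3.2 shows that $\widehat V_\lambda-\Gamma_T\le H_\lambda-r_0\le\Gamma_T$, and it includes the guarantee for rejecting the engine library.
3. *A smaller regret bound.* Corollary 3.3 recovers (1.1) and gives $r_0(\hat x)\le\Gamma_T+\xi$.

### 1.2. Positioning

The radius enters the definition of the admissible set, so a concentration bound with a larger constant would certify a different rule. The shortest earlier route to the exact constant that we know is Fan's argument combined with the proof of the DKW–Massart inequality by Reeve (2024). Table I compares the ingredients.

Table I: Routes to the certificate with the prescribed radius.

| Route | Quantity controlled | Probabilistic input | A priori bound |
|---|---|---|---|
| Fan (2026a) | largest CDF error | Massart's theorem | $2\Gamma_T+\xi$ |
| Fan (2026a) with Reeve (2024) | largest CDF error | reverse martingale, Doob's maximal inequality, saddle-point lemma | $2\Gamma_T+\xi$ |
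| This paper | average CDF error | Bernoulli moment bound, Jensen's and Markov's inequalities | $\Gamma_T+\xi$ |

Other ES concentration bounds for bounded losses, some with better dependence on the tail level, appear in Brown (2007), Wang and Gao (2010), and Thomas and Learned-Miller (2019). Bounding ES error by the $L^1$ distance between distribution functions is the approach of Prashanth and Bhat (2022). They combine it with general Wasserstein concentration results, whose constants are far larger than the one needed here (see Liang and Luo, 2023, Fact 2).

Both of our devices are classical. Hoeffding (1963, Section 5) used Jensen's inequality to bound exponential moments of averages of dependent sums, and the Bernoulli bound is a case of his lemma. The fact that suprema and averages preserve a bound on oscillation is familiar from dynamic programming (Puterman, 1994). Our contribution is to show that these devices suffice for the whole certificate.

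*Core neighbor.* The model, the rule, the statement of Lemma 3.1 and the rejection guarantee are due to Fan (2026a). So are the elementary estimates (2.2), (3.5) and (3.6), which we prove where they occur. That paper describes a companion manuscript (Fan, 2026b) on the pure minimax rule, which we have not seen. No result of either paper is assumed below.

## 2. Problem setting and the hybrid rule

This section fixes the notation, which follows Fan (2026a).

### 2.1. Feasible set, loss and engines

The feasible set $\mathcal X$ is a nonempty compact subset of $\{x\in\mathbb R^n:x\ge0,\ \mathbf 1^\top x=1\}$. A return vector $R$ gives the loss $L(x,R)=-x^\top R$. For $\alpha\in(0,1)$ and $p=1-\alpha$, the ES of a bounded loss is (Rockafellar and Uryasev, 2002)

$$
\mathrm{ES}_\alpha(L)=\inf_{\zeta\in\mathbb R}\Big\{\zeta+\frac1p\,\mathbb E[L-\zeta]_+\Big\}.
\tag{2.1}
$$

Let $f_0(x)$ be the ES of $L(x,R)$ under the true law $P_0$. Let $f_1(x),\dots,f_M(x)$ be its ES under the scenario laws of the $M$ engines. For $q$ in the probability simplex $\Delta_M$, put $f_q=\sum_{m=1}^M q_mf_m$. The regrets are

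$$
r_0=f_0-\min_{\mathcal X}f_0,\qquad r_q=f_q-\min_{\mathcal X}f_q .
$$

**Assumption 2.1** (Bounded returns). *For some $\bar R\in(0,\infty)$, the bound $\|R\|_\infty\le\bar R$ holds almost surely under $P_0$ and under each engine law.*

Under each of these laws, $L(x,R)\le L(y,R)+c$ with $c=\bar R\|x-y\|_1$. Using $\zeta+c$ for $x$ and $\zeta$ for $y$ in (2.1), and then exchanging $x$ and $y$, gives

$$
|f(x)-f(y)|\le\bar R\,\|x-y\|_1
\tag{2.2}
$$

for $f=f_0,f_1,\dots,f_M$, and hence for every $f_q$. In particular, the minima above are attained.

### 2.2. Decision-relevant validation

The training information $\mathcal G_{\rm tr}$ determines $\mathcal X$, the engines, a tolerance $\delta\ge0$, a training mix $q^0\in\Delta_M$, and an audit library $\mathcal B=\{b_1,\dots,b_J\}\subset\mathcal X$.

**Assumption 2.2** (Validation sample). *Given $\mathcal G_{\rm tr}$, the returns $R^v_1,\dots,R^v_T$ are independent with law $P_0$.*

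Write $\theta_j=f_0(b_j)$, and let $\hat\theta_j$ be the ES of $L(b_j,\cdot)$ under the empirical law of the validation sample. For $\beta\in(0,1)$, the validation radius, covering radius and error budget are

$$
e_T=\frac{2\bar R}{p}\sqrt{\frac{\log(2J/\beta)}{2T}},\qquad
h=\max_{x\in\mathcal X}\min_j\|x-b_j\|_1,\qquad
\Gamma_T=\delta+4e_T+4\bar Rh .
\tag{2.3}
$$

The audit discrepancy of $q$ against $\vartheta\in\mathbb R^J$ is

$$
d_{\mathcal B}(q;\vartheta)=\max_{i,j}\big\{[f_q(b_i)-\vartheta_i]-[f_q(b_j)-\vartheta_j]\big\}.
\tag{2.4}
$$

Let $\delta_B^*$ and $\hat\delta_B$ be the minima over $\Delta_M$ of $d_{\mathcal B}(\cdot\,;\theta)$ and $d_{\mathcal B}(\cdot\,;\hat\theta)$. The admissible set is

$$
\widehat{\mathcal Q}_\delta=\{q\in\Delta_M:\ d_{\mathcal B}(q;\hat\theta)\le\delta+2e_T\}.
$$

### 2.3. Hybrid portfolio rule

If $\widehat{\mathcal Q}_\delta$ is empty, the engine library is rejected. Otherwise, let $q^{\rm vpw}$ be the Euclidean projection of $q^0$ onto $\widehat{\mathcal Q}_\delta$. For $\lambda\in[0,1]$, set

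$$
H_\lambda(x)=(1-\lambda)\,r_{q^{\rm vpw}}(x)+\lambda\sup_{q\in\widehat{\mathcal Q}_\delta}r_q(x),
\qquad
\widehat V_\lambda=\min_{\mathcal X}H_\lambda\ \ge0 .
\tag{2.5}
$$

A portfolio $\hat x\in\mathcal X$ is *$\xi$-optimal* if $H_\lambda(\hat x)\le\widehat V_\lambda+\xi$.

## 3. Certificates

We first bound the probability of the validation event

$$
\mathcal E_T=\Big\{\max_j|\hat\theta_j-\theta_j|\le e_T\Big\}.
$$

The rest of the argument is deterministic.

### 3.1. The validation radius by averaging

**Lemma 3.1** (Simultaneous radius). *Under Assumptions 2.1 and 2.2, $\mathbb P(\mathcal E_T\mid\mathcal G_{\rm tr})\ge1-\beta$.*

*Proof.* Condition on $\mathcal G_{\rm tr}$ and fix $j$. For $u\in\mathbb R$, put $S(u)=P_0(L(b_j,R)>u)$ and

$$
N(u)=\sum_{t=1}^T\big(\mathbf 1\{L(b_j,R_t^v)>u\}-S(u)\big).
$$

*Step 1 (reduction to an average).* Since $[z-\zeta]_+=\int_\zeta^\infty\mathbf 1\{z>u\}\,du$, the empirical and true objectives in (2.1) differ at $\zeta$ by $(pT)^{-1}\int_\zeta^\infty N(u)\,du$. Almost surely, $N$ vanishes outside $[-\bar R,\bar R]$. The infima of two functions differ by at most their uniform distance, so

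$$
|\hat\theta_j-\theta_j|\le\frac{2\bar R}{pT}\,W,
\qquad
W:=\frac1{2\bar R}\int_{-\bar R}^{\bar R}|N(u)|\,du .
\tag{3.1}
$$

*Step 2 (one threshold).* A centered Bernoulli$(\pi)$ variable has log moment generating function $\psi(s)=\log(1-\pi+\pi e^s)-\pi s$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(s)=w(1-w)\le1/4$, where $w=\pi e^s/(1-\pi+\pi e^s)$. Thus $\psi(s)\le s^2/8$, and independence gives

$$
\mathbb E\,e^{sN(u)}\le e^{Ts^2/8}\qquad(s,u\in\mathbb R).
\tag{3.2}
$$

*Step 3 (averaging).* For $s>0$, Jensen's inequality, Tonelli's theorem and $e^{|z|}\le e^z+e^{-z}$ give

$$
\mathbb E\,e^{sW}\le\frac1{2\bar R}\int_{-\bar R}^{\bar R}\mathbb E\,e^{s|N(u)|}\,du\le2e^{Ts^2/8}.
\tag{3.3}
$$

Take $\varepsilon=\sqrt{\log(2J/\beta)/(2T)}$ and $s=4\varepsilon$. By (3.1) and Markov's inequality,

$$
\mathbb P(|\hat\theta_j-\theta_j|>e_T)\le\mathbb P(W>T\varepsilon)\le2e^{Ts^2/8-sT\varepsilon}=2e^{-2T\varepsilon^2}=\beta/J .
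$$

Summing over $j$ completes the proof. $\square$

### 3.2. Regret certificates

**Theorem 3.2** (Rejection and two-sided certificate). *Under Assumption 2.1, the following hold on $\mathcal E_T$.*

*(i) $|\hat\delta_B-\delta_B^*|\le2e_T$. Hence $\delta_B^*>\delta$ if the library is rejected, and $\delta_B^*\le\delta+4e_T$ if it is not.*

*(ii) If $\widehat{\mathcal Q}_\delta\neq\emptyset$, then for all $x\in\mathcal X$ and $\lambda\in[0,1]$,*

$$
\widehat V_\lambda-\Gamma_T\ \le\ H_\lambda(x)-r_0(x)\ \le\ \Gamma_T .
\tag{3.4}
$$

*Proof.* Each term in (2.4) involves two coordinates of $\vartheta$, so on $\mathcal E_T$

$$
|d_{\mathcal B}(q;\hat\theta)-d_{\mathcal B}(q;\theta)|\le2e_T\qquad(q\in\Delta_M).
\tag{3.5}
$$

Minimizing over $q$ proves (i), because rejection means $\hat\delta_B>\delta+2e_T$.

For (ii), fix $q\in\widehat{\mathcal Q}_\delta$ and let $g=r_q-r_0$. This function differs from $f_q-f_0$ by a constant, and it is $2\bar R$-Lipschitz by (2.2). Given $x,y\in\mathcal X$, choose $b_i$ and $b_j$ within distance $h$ of $x$ and $y$, respectively. By (3.5) and admissibility,

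$$
|g(x)-g(y)|\le|g(b_i)-g(b_j)|+4\bar Rh\le d_{\mathcal B}(q;\theta)+4\bar Rh\le\Gamma_T .
\tag{3.6}
$$

Let $x_0$ minimize $f_0$ and let $x_q$ minimize $f_q$. Then $g(x_0)=r_q(x_0)$ and $g(x_q)\le0$. Taking $y=x_0$ and $y=x_q$ in (3.6) gives the two sides of

$$
r_q(x_0)-\Gamma_T\ \le\ r_q(x)-r_0(x)\ \le\ \Gamma_T .
\tag{3.7}
$$

The point $x_0$ does not depend on $q$. Take the supremum of each side of (3.7) over $\widehat{\mathcal Q}_\delta$, multiply by $\lambda$, and add $1-\lambda$ times (3.7) at $q=q^{\rm vpw}$. This yields

$$
H_\lambda(x_0)-\Gamma_T\ \le\ H_\lambda(x)-r_0(x)\ \le\ \Gamma_T .
$$

Since $H_\lambda(x_0)\ge\widehat V_\lambda$, (3.4) follows. $\square$

**Corollary 3.3** (Finite-sample certificate). *Under Assumptions 2.1 and 2.2, the following holds with probability at least $1-\beta$ given $\mathcal G_{\rm tr}$. If $\widehat{\mathcal Q}_\delta\neq\emptyset$, then for all $\lambda\in[0,1]$ and $\xi\ge0$ we have $|H_\lambda-r_0|\le\Gamma_T$ on $\mathcal X$, and every $\xi$-optimal $\hat x$ satisfies*

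$$
r_0(\hat x)\ \le\ \Gamma_T+\xi\ \le\ \widehat V_\lambda+\Gamma_T+\xi\ \le\ 2\Gamma_T+\xi .
\tag{3.8}
$$

*Proof.* By Lemma 3.1 it suffices to work on $\mathcal E_T$. The right side of (3.4) at $x_0$ gives $0\le\widehat V_\lambda\le H_\lambda(x_0)\le\Gamma_T$. This proves the last two inequalities in (3.8) and, with (3.4), the uniform bound. The left side of (3.4) at $\hat x$ gives $r_0(\hat x)\le H_\lambda(\hat x)-\widehat V_\lambda+\Gamma_T\le\xi+\Gamma_T$. $\square$

This completes the proof of (1.1).

**Remark 3.1** (Other radii and anchors). Theorem 3.2 does not use the formula for $e_T$, and it uses only that $q^{\rm vpw}$ is admissible. Corollary 3.3 therefore holds for any radius with $\mathbb P(\mathcal E_T\mid\mathcal G_{\rm tr})\ge1-\beta$, as Fan (2026a) allows, and for any admissible anchor.

## 4. A two-asset example

The coefficients in $\Gamma_T+\xi$ are best possible. Fix $\delta>0$ and $\xi\ge0$ with $\delta+\xi\le\bar R$, and let $\mathcal X=\{(1-t,t):0\le t\le1\}$. Let $P_0$ be the point mass at $(0,-\delta-\xi)$, and take one engine whose only scenario is $(0,-\xi)$.

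Then $f_0=(\delta+\xi)t$, $f_1=\xi t$ and $\hat\theta=\theta$. The engine has audit discrepancy at most $\delta$, so it is admissible and $H_\lambda=\xi t$. The portfolio $t=1$ is $\xi$-optimal and has true regret $\delta+\xi$.

Refining the audit grid and then increasing $T$ brings $\Gamma_T$ arbitrarily close to $\delta$. A general bound $a\Gamma_T+b\xi$ must therefore satisfy $\delta+\xi\le a\delta+b\xi$. Setting $\xi=0$ forces $a\ge1$, and letting $\delta\downarrow0$ with $\xi>0$ forces $b\ge1$.

## 5. Conclusion

The regret certificate for the hybrid rule follows from an averaged binomial bound and a comparison at one true optimizer. The proof keeps the original assumptions, radius and confidence level, dispenses with the DKW–Massart inequality, and halves the coefficient of $\Gamma_T$ in the a priori bound. The budget $\Gamma_T$ itself is unchanged and remains conservative. Regret never exceeds $2\bar R$, so the certificate is informative only when $\Gamma_T+\xi<2\bar R$. By Remark 3.1, any sharper validation radius can be substituted directly.

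## Appendix A. Proof of an auxiliary result

Fan (2026a, Theorem 3.5 and Corollary 3.6) also bounds the cost of projecting the training mix. That bound is not needed above, but it too has a direct proof.

**Proposition A.1** (Cost of the projection). *Let $D=\max_{1\le m\le M}(\max_{\mathcal X}f_m-\min_{\mathcal X}f_m)$. If $\widehat{\mathcal Q}_\delta\ne\emptyset$, then for all $x\in\mathcal X$,*

$$
|r_{q^{\rm vpw}}(x)-r_{q^0}(x)|\le D\,\|q^{\rm vpw}-q^0\|_1\le D\sqrt M\,\operatorname{dist}_2(q^0,\widehat{\mathcal Q}_\delta).
$$

*Proof.* The regret $r_q(x)=\max_{y\in\mathcal X}\sum_mq_m[f_m(x)-f_m(y)]$ is a maximum of linear functions of $q$ with coefficients in $[-D,D]$. It is therefore $D$-Lipschitz in $q$ for the $\ell_1$ norm. The second inequality follows from Cauchy–Schwarz and the definition of $q^{\rm vpw}$. $\square$

## References

Brown, D.B., 2007. Large deviations bounds for estimating conditional value-at-risk. *Operations Research Letters* 35, 722–730.

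Fan, Z., 2026a. Data-driven minimax-regret portfolio optimization under tail-risk ambiguity. Manuscript.

Fan, Z., 2026b. Validation-calibrated risk-function ambiguity for minimax-regret portfolio optimization. Manuscript, as cited in Fan (2026a).

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Liang, H., Luo, Z.Q., 2023. A distribution optimization framework for confidence bounds of risk measures, in: *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2306.07059.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability* 18, 1269–1283.

Prashanth, L.A., Bhat, S.P., 2022. A Wasserstein distance approach for concentration of empirical risk estimates. *Journal of Machine Learning Research* 23. arXiv:1902.10709.

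Puterman, M.L., 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York.

Reeve, H.W.J., 2024. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Thomas, P., Learned-Miller, E., 2019. Concentration inequalities for conditional value at risk, in: *Proceedings of the 36th International Conference on Machine Learning*, PMLR 97, pp. 6225–6233.

Wang, Y., Gao, F., 2010. Deviation inequalities for an estimator of the conditional value-at-risk. *Operations Research Letters* 38, 236–239.
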